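# The Square-Root Scaling Law of AdamW on Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal token-budget scaling rule for `AdamW` with fixed momentum parameters and zero stability constant. The loss is any real-analytic function satisfying the $\mu$-Kurdyka–Łojasiewicz condition, with gradient noise in every coordinate. It may be nonconvex and its minimizers may form a singular set. For a budget of $T$ tokens and any small $\delta>0$, batch size $B\propto T^{1/2}$, learning rate $\eta\propto T^{-1/4-\delta}$ and weight decay $\lambda=O(T^{-1/4})$ give an average loss gap of $O(T^{-1/2+5\delta})$. The existing guarantee under this condition is $T^{-1/3}$ and requires a positive stability constant. We also prove a lower bound on a fixed two-dimensional polynomial. It shows that the loss exponent $1/2$ cannot be improved, and that approaching it forces the batch exponent to $1/2$ and the learning-rate exponent to $-1/4$. The main step is a linear-response theorem: although the update is nonlinear at this scale, its nonlinear part averages over time to a small Lipschitz perturbation of the preconditioner.

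## 1 Introduction

We ask how the hyperparameters of `AdamW` must change when one fixed model is trained on more and more tokens. A budget $T$ and a batch size $B$ allow $K=\lfloor T/B\rfloor$ updates of the parameters $x\in\mathbb R^d$. The aim is to make the gap between the loss $f$ and its infimum $f^\star$ small.

Our starting point is the recent analysis of Anonymous (2027). Under the $\mu$-Kurdyka–Łojasiewicz ($\mu$-KŁ) condition $|\nabla f|\ge\mu(f-f^\star)$, it obtains a gap of order $T^{-1/3}$ from the BST rule, which takes $B\propto T^{2/3}$ and a constant learning rate. Two features of that result leave the question open.

First, the admissible learning rate is proportional to $\nu^{3/2}$, where $\nu$ is the stability constant, while the accompanying experiments use $\nu=10^{-8}$ and $10^{-14}$. Second, the matching lower bound uses a different function for each target accuracy, whereas a scaling law concerns one function.

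The same paper motivates $\mu$-KŁ by noting that analytic functions satisfy it near their minimizers. Networks built from GELU, softmax and stabilized normalization have analytic losses. We therefore keep analyticity itself, set $\nu=0$, and hold the momentum parameters fixed. The optimal exponents then turn out to be unique:

$$B\propto T^{1/2},\qquad \eta\propto T^{-1/4},\qquad \text{loss gap}\ \propto T^{-1/2}.$$

Our contributions are the following.

1. **Convergence analysis.** `AdamW` attains the exponent of convex stochastic optimization on every analytic $\mu$-KŁ loss (Theorem 1).
2. **Lower bounds.** On a fixed polynomial, the gap is at least $\frac{\sqrt B}{\eta T}+\frac1B+\eta^2+\frac{\lambda}{\sqrt B}$, capped at $1$ and up to an arbitrarily small power of $T$ (Theorem 2).
3. **Scaling rules.** The batch and learning-rate exponents above are necessary as well as sufficient (Corollary 1). In particular, batches can be too small as well as too large.
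4. **Linear response.** We reduce the nonlinear dynamics to linear ones, uniformly over the spectrum of the Hessian (Lemma 4).

## 2 Related Works

**Empirical Scaling Laws.** Several fitted batch exponents lie near $1/2$ (Table 1). Fitted learning-rate exponents vary more widely. They are measured under learning-rate schedules, which we do not analyze.

Table 1: Dependence on $T$ at fixed model size. Earlier rules are as collected by Anonymous (2027).

| Rule | Batch size | Learning rate | Basis |
|---|---|---|---|
| Bergsma et al. (2025) | $T^{0.383}$ | Const. | Fit |
| Li et al. (2025) | $T^{0.571}$ | $T^{0.307}$ | Fit |
| Filatov et al. (2026), for Scion | $T^{0.45}$ | $T^{-0.28}$ | Fit |
| BST (Anonymous, 2027) | $T^{2/3}$ | Const. | Theory, $\nu>0$ |
| This work | $T^{1/2}$ | $T^{-1/4}$ | Theory, $\nu=0$ |

**Gradient Domination.** Under $|\nabla f|\ge c(f-f^\star)^\theta$, tuned `SGD` has rate $T^{-1/(4\theta-1)}$ (Fatkhullin et al., 2022). This is minimax optimal among smooth functions (Masiha et al., 2026). Analytic losses can have $\theta$ arbitrarily close to $1$, so these results give only the exponent $1/3$ over our class. Our rate is faster whenever $\theta>3/4$, and our rule does not depend on $\theta$.

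**Dynamics of Adam.** Adam with fixed momentum is biased (Reddi et al., 2018; Dereich & Jentzen, 2024), and our $1/B$ term expresses this known effect. Diffusion approximations (Malladi et al., 2022) identify $\eta\sqrt B$ as the effective step size, with momentum parameters that are rescaled in the limit. Long-time limits for `SGD` such as that of Li et al. (2022) assume a manifold of minimizers with a nondegenerate normal Hessian. We need neither the rescaling nor the manifold.

**Stratifications and Other Tools.** Lipschitz stratifications (Mostowski, 1985; Parusiński, 1994) were brought into optimization by Lai & Song (2025) and Chzhen & Schechtman (2026), who follow subgradient iterates from stratum to stratum. We use them to construct global potentials. Lemma 4 is a perturbed-test-function argument (Kushner, 1984), in the spirit of the fluctuation–dissipation decomposition of Varadhan (1993). Lemma 5 uses a Moreau envelope, as in Davis & Drusvyatskiy (2019), and the suffix argument of Shamir & Zhang (2013).

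## 3 Problem Formulation, Notation, and Assumptions

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, and $\|X\|=\sup|X|+\operatorname{Lip}X$ for vector fields. Starting from a fixed $x_0$ and $m_{-1}=v_{-1}=0$, `AdamW` performs the coordinatewise updates

$$m_k=(1-\alpha)m_{k-1}+\alpha g_k,\quad v_k=(1-\beta)v_{k-1}+\beta g_k^2,\quad x_{k+1}=(1-\eta\lambda)x_k-\eta\frac{m_k}{\sqrt{v_k}},$$

with $0/0=0$. We fix $\alpha\in(0,1]$ and $\beta\in(0,1)$ with $(1-\alpha)^2<1-\beta$. This covers the usual pairs $(\beta_1,\beta_2)=(0.9,0.95)$ and $(0.9,0.999)$.

**Assumption 1.** *The loss $f:\mathbb R^d\to\mathbb R$ is real analytic, bounded below, and of at most polynomial growth.*

**Assumption 2.** *There are $\mu>0$ and a compact set $\mathcal X$ on which $|\nabla f|\ge\mu(f-f^\star)$. Either $\mathcal X$ contains the sublevel set $\{f\le f(x_0)+1\}$, or it contains all iterates, as in Anonymous (2027).*

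**Assumption 3.** *Given the past, $g_k$ is the average of $B$ i.i.d. unbiased estimates of $\nabla f(x_k)$. On $\mathcal X$, each has error at most $G$ and covariance $\Sigma(x_k)$, where $\Sigma^{1/2}$ is Lipschitz and $\Sigma_{ii}\ge\sigma_0^2>0$ for all $i$.*

The noise may be discrete and skewed, and $\Sigma$ may be singular.

### 3.1 Scaling Problem

Let $\varepsilon(T)$ be the average of $\mathbb E[f(x_k)-f^\star]$ over $K/2\le k<K$. A *scaling rule* sets

$$B=\lceil T^b\rceil,\qquad\eta=T^{-e},\qquad\lambda=T^{-l},\qquad 0<b<1,\quad e\ge0,\quad 0\le l\le\infty .$$

Its *loss exponent* is the supremum of those $a>0$ for which $\varepsilon(T)=O(T^{-a})$ on every problem satisfying Assumptions 1–3. It is $0$ if there is no such $a$. The implied constant may depend on the problem.

### 3.2 Main Challenges

**The update is nonlinear.** When $\eta\approx B^{-1/2}$, the gradient in sharp directions is nearly as large as the minibatch noise. The preconditioner fluctuates by a constant factor and is correlated with the gradient. Bounding the resulting error in absolute value gives about $B^{-1/2}$, but the optimizer must follow slopes as small as $1/B$. The necessary cancellation comes from the oddness of the update. It must be established without a gap between sharp and flat directions.

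**The loss is not a sufficient Lyapunov function.** Its guaranteed decrease is quadratic in the gap, which leads to the exponent $1/3$. We need a potential whose decrease is linear in the gap.

## 4 Convergence Analysis and Scaling Rule

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<\delta\le1/10$. Run `AdamW` with*

$$B\asymp T^{1/2},\qquad\eta\asymp T^{-1/4-\delta},\qquad0\le\lambda=O(T^{-1/4}).$$

*Then $\varepsilon(T)=O(T^{-1/2+5\delta})$.*

The proof is in Appendix A. Analyticity, as opposed to smoothness, enters only through the next statement, which is proved in Appendix B.

**Proposition 1.** *Let $f$ be real analytic and $\mu$-KŁ on a compact set $\mathcal X$ in the interior of a closed ball. Let $P$ be a bounded, Lipschitz, uniformly positive definite field of symmetric matrices. There is $C$ such that the following functions $V\in C^{1,1}$ exist on that ball.*

*(i) For each Lipschitz field $Y$ on $\mathcal X$, a function with $\|\nabla V\|\le C\|Y\|$ and*
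$$|\langle Y-P\nabla V,\nabla f\rangle|\le C\|Y\|\,(f-f^\star)\quad\text{on }\mathcal X.$$

*(ii) For each large $T$, a function with $\|\nabla V\|\le C\log T$ and*
$$\langle P\nabla V,\nabla f\rangle\ge f-f^\star-1/T\quad\text{on }\mathcal X.$$

## 5 Lower Bounds

For even $p$, consider $f(x)=(x^1-1)^p+(x^2)^2$ on $\mathbb R^2$, with $x_0=0$. Each token adds independent noise to each gradient coordinate, equal to $1$ with probability $2/3$ and $-2$ otherwise. Assumptions 1–3 hold, with $\mu$-KŁ following from convexity.

**Theorem 2.** *Let $0<\delta<1/2$ and $p>20/\delta$. For all large $T$, and all $T^\delta\le B\le T^{1-\delta}$, $0<\eta\le1$ and $0\le\lambda\le1$, `AdamW` on this problem satisfies*

$$\varepsilon(T)\ge T^{-\delta}\min\Big\{1,\ \frac{\sqrt B}{\eta T}+\frac1B+\eta^2+\frac{\lambda}{\sqrt B}\Big\}.$$

The four terms come from slow progress, skewed noise, oscillation and weight decay. The proof is in Appendix C.

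**Corollary 1.** *The supremum of the loss exponent over all scaling rules is $1/2$. If a rule has loss exponent at least $1/2-\theta$, where $0\le\theta<1/2$, then*
$$|b-\tfrac12|\le3\theta,\qquad|e-\tfrac14|\le\tfrac32\theta,\qquad l\ge\tfrac14-\tfrac52\theta .$$

*Proof.* By Theorem 2, a positive loss exponent is at most $\min\{1-b/2-e,\ b,\ 2e,\ l+b/2\}$. The first three entries, with weights $\frac12,\frac14,\frac14$, average to $\frac12$. Theorem 1 approaches this value. Requiring all four entries to be at least $1/2-\theta$ gives the inequalities. □

In particular, for $\nu=0$, a batch size $B\propto T^{2/3}$ has loss exponent at most $4/9$ under any learning rate. A learning rate independent of $T$ has loss exponent $0$.

## 6 Conclusion and Future Work

On analytic losses, `AdamW` with fixed momentum reaches the convex loss exponent, and it does so at a single pair of batch and learning-rate exponents.

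The result has limits. It is asymptotic for a fixed model, and its constants are not explicit, so it gives no model-size exponent. It controls the averaged loss rather than the last iterate. Optimality is over the whole class, and a particular loss may admit a faster rule. Learning-rate schedules, rescaled momentum, non-analytic activations and coordinates with vanishing noise are not covered.

## References

Anonymous. AdamW scaling laws from first principles. Submitted to *ICLR*, 2027.

S. Bergsma et al. Power lines: Scaling laws for weight decay and batch size in LLM pre-training. *NeurIPS*, 2025.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29, 2019.

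S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. Preprint, 2024.

I. Fatkhullin, J. Etesami, N. He and N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. *NeurIPS*, 2022.

C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *PNAS* 75, 1978.

O. Filatov, J. Wang, J. Ebert and S. Kesselheim. Optimal scaling needs optimal norm. *High-dimensional Learning Dynamics*, 2026.

G. Glaeser. Étude de quelques algèbres tayloriennes. *J. Analyse Math.* 6, 1958.

P. Guan. $C^2$ a priori estimates for degenerate Monge–Ampère equations. *Duke Math. J.* 86, 1997.

K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. *Lecture Notes in Math.* 1524, 1992.

H. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

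H. Li et al. Predictable scale: Part I, Step Law. arXiv:2503.04715, 2025.

Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

S. Malladi, K. Lyu, A. Panigrahi and S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*, 2022.

S. Masiha, N. Kiyavash and P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243, 1985.

A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. ENS* 27, 1994.

S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.

S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions II. *Pitman Res. Notes Math.* 283, 1993.

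A. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Relat. Fields* 74, 1987.

# Appendix

## A Convergence Analysis for AdamW

Take $f^\star=0$ and $T$ large. Constants $c,C$ may depend on the problem and on $\alpha,\beta,\delta$.

| Notation | Meaning |
|---|---|
| $s=B^{-1/2}$ | Noise scale |
| $h=\eta/s\asymp T^{-\delta}$, $\ \kappa=h^{1/8}$ | Effective step size, small parameter |
| $z(x)=\nabla f(x)/s$, $\ z_k=z(x_k)$ | Rescaled gradient |
| $u_k=m_k/\sqrt{v_k}$, $\ \bar u_k=u_k+\lambda x_k$ | Update, so that $x_{k+1}=x_k-\eta\bar u_k$ |
| $\varrho(x)=s+\sqrt{f(x)}$ | Error allowed per step |
| $\ell=\lceil\log^2T\rceil$, $\ \Lambda=\exp((\log T)^{2/3})$ | Memory length, subpolynomial factor |

Both $A\lesssim A'$ and $A=\tilde O(A')$ mean $|A|\le\Lambda^CA'$. An event is *overwhelming* if it fails with probability $O(T^{-N})$ for every $N$. We continue the run for $2K$ steps, and $\Omega$ denotes the intersection of the polynomially many overwhelming events used below. Let $\mathcal F_k$ be the history before batch $k$.

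Suppose that $|\mathsf m_k|\le M$, that $\mathsf m_k$ is $\mathcal F_{k+C\ell}$-measurable, and that $\mathbb E[\mathsf m_k\mid\mathcal F_k]=0$. Azuma's inequality along residue classes shows that, for any interval $I$, with overwhelming probability

$$\sum_{k\in I}\mathsf m_k=\tilde O\big(M\sqrt{|I|}\big).\tag{1}$$

We multiply $f$ by a nonnegative smooth cutoff equal to $1$ on a large ball. This does not affect the run inside $\mathcal X$, and it makes all derivatives of $f$ bounded.

Put $\alpha_j=\alpha(1-\alpha)^j$ and $\beta_j=\beta(1-\beta)^j$. By Cauchy–Schwarz, each coordinate of $u_k$ has absolute value at most $(\sum\alpha_j^2/\beta_j)^{1/2}<\infty$. With i.i.d. standard normal $n_j$, define

$$P(x)=c_0\operatorname{diag}\big(\Sigma_{ii}(x)^{-1/2}\big),\qquad c_0=\mathbb E\frac{\sum\alpha_jn_j^2}{(\sum\beta_jn_j^2)^{1/2}}\in(0,\infty).$$

Extend $P$ beyond $\mathcal X$ as a Lipschitz diagonal field with the same bounds.

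### A.1 Auxiliary Lemmas

Fix a smooth nondecreasing $\vartheta_0\ge\max\{v,1/2\}$ with $\vartheta_0(v)=v$ for $v\ge1$, and set $\vartheta(v)=\vartheta_0(\Lambda v)/\Lambda$. Define coordinatewise

$$U(y_0,\dots,y_{\ell-1})=\frac{\sum_{j<\ell}\alpha_jy_j}{\vartheta(\sum_{j<\ell}\beta_jy_j^2)^{1/2}} .$$

This map is odd and bounded. Writing it in the variables $\sqrt{\beta_j}\,y_j$ shows that its derivatives of any fixed order are $\tilde O(1)$.

**Lemma 1 (Smooth model).** *Let $y_k=g_k/s$. With overwhelming probability, (a) and (b) hold until the first exit from $\mathcal X$.*

*(a) For $k\ge\ell$, we have $v_k\ge s^2/\Lambda$ and $u_k=U(y_k,\dots,y_{k-\ell+1})+O(T^{-10})$.*

*(b) On an enlarged probability space, $y_k=z_k+\Sigma^{1/2}(x_k)\gamma_k+\tilde O(s)$. Here $\gamma_k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. It is a standard Gaussian vector, set to $0$ when its norm exceeds $\Lambda$.*

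*(c) Let $\phi(x,z)=\mathbb E\,U\big((z+\Sigma^{1/2}(x)\gamma_j)_{j<\ell}\big)$. For $x\in\mathcal X$ and $|z|\le T$, up to errors $O(T^{-10})$,*
$$D_z\phi(x,0)=P(x),\qquad\langle z,\phi(x,z)\rangle\ge c\min\{|z|^2,|z|\}.$$

*Proof.* (a) In a given coordinate, $\sum_{j<\ell}\beta_jy_{k-j}^2<1/\Lambda$ forces $|y_{k-j}|\le C\Lambda^{-1/4}$ for all $j\le c\log\Lambda$. By Berry–Esseen, each of these events has conditional probability at most $C(\Lambda^{-1/4}+s)$. Their intersection has probability at most $\exp(-c(\log T)^{4/3})$. The omitted terms with $j\ge\ell$ are $O(e^{-c\ell}T^C)$.

(b) Consider a sum of independent centered vectors bounded by $a$, and any $r>0$. By Zaitsev (1987) and Strassen's theorem, the sum can be coupled with a Gaussian of the same covariance so that they differ by more than $r$ with probability at most $C_de^{-r/(C_da)}$. Apply this conditionally at each step, with $a=Gs$ and $r=s\ell$.

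(c) The truncation of $\gamma$ is negligible, so consider one coordinate with $y_j\sim N(z,\sigma^2)$. Conditioning on all $|y_j|$ gives

$$\phi=\sum_j\alpha_j\,\mathbb E\frac{|y_j|\tanh(z|y_j|/\sigma^2)}{\vartheta(\sum\beta_iy_i^2)^{1/2}} .$$

Differentiating at $0$, and removing $\vartheta$ and the memory cutoff as in (a), gives $c_0/\sigma$. Every summand has the sign of $z$. With probability bounded below, $|y_0|\ge|z|+\sigma$ and the denominator is at most $C(|z|+\sigma)$. Hence $|\phi|\ge c\min\{|z|,1\}$. □

**Lemma 2 (Descent at steep points).** *On $\Omega$, the iterates stay in $\mathcal X$, and $f(x_k)\le Cs$ for $k\ge K/4$. Moreover, for any fixed $c'>0$, if $k\ge\ell$ and $|z_k|\ge c'\kappa$, then*

$$f(x_{k+\lceil1/h\rceil})\le f(x_k)-c\kappa^3s^2(1+|z_k|).\tag{2}$$

*Proof.* One step changes $z$ by $O(h)$. For $j$ in the block of $\lceil1/h\rceil$ steps starting at $k$, Lemma 1 gives

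$$\langle z_j,\bar u_j\rangle=\big\langle z_{j-\ell},U\big((z_{j-\ell}+\Sigma^{1/2}(x_{j-\ell})\gamma_{j-i})_{i<\ell}\big)\big\rangle+\tilde O\big(h(1+|z_k|)\big).$$

Sum the inequality $f(x_{j+1})\le f(x_j)-hs^2\langle z_j,\bar u_j\rangle+Ch^2s^2$ over the block, using Lemma 1(c) and (1). The norm $|z_j|$ stays above $|z_k|/2$ for $c\min\{|z_k|,1\}/h$ steps. Therefore

$$f(x_{k+\lceil1/h\rceil})\le f(x_k)-cs^2\min\{|z_k|^3,|z_k|\}+\tilde O\big(s^2\sqrt h\,(1+|z_k|)\big).$$

Since $\sqrt h=\kappa^4$, this proves (2).

If $f(x_k)\ge s/\mu$, then $|z_k|\ge1$, and the block multiplies $f$ by at most $1-cs$. Within any block, $f$ changes by $O(s)$. Induction over blocks shows that the iterates stay in $\{f\le f(x_0)+o(1)\}$. It also shows that $f\le Cs$ after $C\eta^{-1}\log T\le K/4$ steps. □

A nonnegative function with bounded derivatives up to order four is a finite sum of squares of functions with bounded $C^{1,1}$ norms (Fefferman & Phong, 1978; Guan, 1997). Write $f=\frac12|q|^2$ accordingly, and set

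$$J=Dq\,P^{1/2},\quad r=q/s,\quad H=J^\top J,\quad\zeta_t=J^\top e^{-tJJ^\top}r,\quad G_t=He^{-tH}.$$

Then $\zeta_0=P^{1/2}z$, $\ \zeta_t=e^{-tH}\zeta_0$, and $\partial_t\zeta_t=-G_t\zeta_0$. Thus $\zeta_t$ is the gradient that remains after running the linearized flow for time $t$.

**Lemma 3.** *We have $|G_t|\le C/(1+t)$ and $\operatorname{Lip}G_t\le C/\sqrt{1+t}$. For all $x,x'$,*

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle-C\sqrt{f(x)}\,|x'-x|^2.\tag{3}$$

*If $x'=x-\eta P(x)^{1/2}S$ with $S=\tilde O(1)$, then uniformly in $t$,*

$$\zeta_t(x')=\zeta_t(x)-hG_t(x)S+\tilde O(h\varrho(x)).\tag{4}$$

*Proof.* Apply the functions $\sigma e^{-t\sigma^2}$ and $\sigma^2e^{-t\sigma^2}$ to the symmetric matrix $\left(\begin{smallmatrix}0&J^\top\\J&0\end{smallmatrix}\right)$. The results contain $J^\top e^{-tJJ^\top}$ and $G_t$ as blocks. On bounded sets, these scalar functions have Lipschitz constants $C$ and $C/\sqrt{1+t}$. The same constants hold for symmetric matrices in the Frobenius norm.

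This gives the bounds on $G_t$. Together with $r(x')=r(x)-hJS+\tilde O(h^2s)$, it gives (4). For (3), expand $q$ in the inequality $f(x')\ge f(x)+\langle q(x),q(x')-q(x)\rangle$. □

Fix constants $t_0,C_1>0$, which are specified below. Call $x\in\mathcal X$ **$W$-flat** if

$$W\varrho(x)\le C_1h,\qquad|\zeta_t(x)|\le C_1\kappa(1+t)^{-1/2}\quad(0\le t\le W).\tag{5}$$

Since $|\zeta_t|$ is nonincreasing, the second bound extends to $t\le CW$ with a larger constant. By (4), both bounds also extend to iterates within $O(\ell)$ steps of $x$.

**Lemma 4 (Linear response).** *Let $X$ be a field on $\mathcal X$ with $\|X\|\le1$. There is a deterministic field $Y$ with $\|Y\|\lesssim h$ such that the following holds for each $W\in[t_0,T]$.*

*There are functions $\mathsf m_k^W=\tilde O(1)$ of $(x_k,\gamma_k,\dots,\gamma_{k+C\ell})$ with $\mathbb E[\mathsf m^W_k\mid\mathcal F_k]=0$. On $\Omega$, for every interval $I\subset[K/2,3K/2]$ of at most $W/h$ steps whose iterates are all $W$-flat,*

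$$\sum_{k\in I}\Big[\langle X(x_k),\bar u_k-P(x_k)z_k\rangle-\langle Y(x_k),z_k\rangle-\mathsf m_k^W\Big]=\tilde O\big(1+\kappa^2\min\{|I|,1/h\}\big).\tag{6}$$

*Proof.* Call an error *admissible* if its sum over $I$ obeys the bound in (6). By (5), errors of size $\tilde O(\varrho)$ per step are admissible. So are the boundary terms from shifting a $\tilde O(1)$ summand by $O(\ell)$ steps.

**Step 1: expanding the update.** Fix a base time $k$ and put $\tilde u_i=P(x_k)^{-1/2}\bar u_{k+i}$ for $|i|=O(\ell)$. Let $S_0=0$ and $S_{i+1}-S_i=\tilde u_i$. By Lemma 1 and the identity $z=Dq^\top r$,

$$y_{k+i}=P^{-1/2}(\zeta_0-hHS_i)+\Sigma^{1/2}\gamma_{k+i}+\tilde O(\varrho),$$

with all coefficients evaluated at $x_k$. Also $\tilde u_i=P^{-1/2}U(y_{k+i},\dots)+O(s)$.

Substitute these relations into each other a fixed number $N$ of times, and set the remaining $S$ to zero. The error is $\tilde O(\varrho+h^N)$. The result is smooth in $(\zeta_0,h)$ and odd in $(\zeta_0,\gamma)$. Taylor expansion to a fixed order, chosen so that the remainder is $\tilde O(s)$, gives a finite sum

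$$\tilde u_i=\sum_{a,n\ge0}h^aA^i_{a,n}(x_k,\gamma)[\zeta_0,\dots,\zeta_0]+\tilde O(\varrho).\tag{7}$$

Here $A^i_{a,n}$ is $n$-linear and depends on the $\gamma_{k+j}$ with $|j|=O(\ell)$. Its size and its Lipschitz constant in $x$ are $\tilde O(1)$, and its parity in $\gamma$ is $(-1)^{n+1}$. By Lemma 1(c), $\mathbb EA^0_{0,1}$ is the identity up to a negligible error. Hence $\tilde u_0-\zeta_0$ has an expansion (7) in which the terms $(a,n)=(0,0)$ and $(0,1)$ are centered.

**Step 2: monomials.** A *monomial* is a scalar expression

$$\mathcal M=h^aA(x,\gamma)[\zeta_{t_1},\dots,\zeta_{t_n}],$$

where $A$ depends on the noise within $O(\ell)$ steps of the base time and has parity $(-1)^{n+1}$. We call the $\zeta_{t_i}$ its *legs* and $2a+n$ its *order*. It carries an *age* $\Theta\ge1+\max t_i$.

Let $\tau$ be $1$ plus the second largest $t_i$, with $\tau=1$ if $n\le1$. The monomial has *mass* at most $M$ if, on $\mathcal X$,

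$$|A|\le M\tau/\Theta,\qquad\operatorname{Lip}_xA\le M\tau/\sqrt\Theta .\tag{8}$$

Only ages $\Theta\le CW$ will occur. At flat points, $|\mathcal M|\le CM\kappa^{2a+n}$. Monomials above a fixed order are therefore admissible errors, and we discard them.

A *hit* replaces a leg $\zeta_t$ by $G_t$ times one term of (7). It preserves the parity condition. It also multiplies the mass by only $\tilde O(1)$. Indeed, if the leg has one of the two largest times, then $|G_t|\le C/\tau$, and otherwise $\tau$ is unchanged. For the second bound in (8), use $\operatorname{Lip}G_t\le C\sqrt\Theta/(1+t)$.

**Step 3: three reductions.** Each reduction rewrites the sum over $I$ of a monomial of mass $M$.

*(A) Random coefficient.* Suppose $A$ involves no noise before time $k'=k-O(\ell)$. Expand about $x_{k'}$ using (4), (7) and (8). We obtain the same monomial evaluated at $x_{k'}$, monomials with one or more hits, and an error $\tilde O(M\varrho)$. Each hit brings an extra factor $h$.

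Split the first term into its mean over $\gamma$ and a centered part. The centered part goes into $\mathsf m^W_{k'}$. The mean is a deterministic monomial, and it vanishes if $n$ is even. Finally, shift the summation index from $k'$ back to $k$.

*(B) Deterministic coefficient and $n\ge3$.* Define the corrector

$$\chi(x)=\int_0^W\mathcal M^t(x)\,dt,\qquad\mathcal M^t=h^aA[\zeta_{t_1+t},\dots,\zeta_{t_n+t}].$$

By (5),

$$\int_0^W\prod_i|\zeta_{t_i+t}|\,dt\le C\kappa^3\int_0^\infty\frac{dt}{(\tau+t)\sqrt{1+t}}\le\frac{C\kappa^3}{\sqrt\tau}.$$

With any one leg omitted, the integral is $\tilde O(\kappa^2)$.

Expand $(\chi(x_{k+1})-\chi(x_k))/h$ by (4). These two bounds and (8) show that the change of $A$ and the errors in (4) and (7) contribute $\tilde O(M\varrho)$. In the terms where a single leg changes, write $\tilde u_0=\zeta_0+(\tilde u_0-\zeta_0)$. Since $\partial_t\zeta_t=-G_t\zeta_0$, the $\zeta_0$ part integrates to $\mathcal M^W-\mathcal M$. Thus

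$$\mathcal M=\mathcal M^W-\frac{\chi(x_{k+1})-\chi(x_k)}h+\int_0^W\mathcal R^t\,dt+\tilde O(M\varrho).$$

Here $\mathcal R^t$ consists of single hits on $\mathcal M^t$ by terms of $\tilde u_0-\zeta_0$, and of $j\ge2$ hits with an extra factor $h^{j-1}$.

We have $|\mathcal M^W|\le CM\kappa^3/(1+W)$ and $|\chi|\le CM\kappa^3$. One step changes $\chi$ by $\tilde O(Mh\kappa^2)$. So the first two terms on the right are admissible when $M=\tilde O(1)$.

Give $\mathcal M^t$ the age $\Theta+t$. Its mass is at most $M$, because $\tau/\Theta\le(\tau+t)/(\Theta+t)$. The first hit gains a factor $1/(1+t)$:

- If it avoids the two largest times, the factor comes directly from $G$.
- Otherwise $G$ contributes $1/(\tau+t)$, and two legs with times at least $t$ remain, so the new $\tau$ is at least $1+t$.

Hence $\int\mathcal R^tdt$ has total mass $\tilde O(M)$.

*(C) Deterministic coefficient and $n=1$.* Use $\chi=h^a\int_0^{t_1}A\zeta_t\,dt$. Since $|A|t_1\le M$ and $\sqrt{t_1}\operatorname{Lip}A\le M$, the same expansion gives

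$$\mathcal M=h^aA\zeta_0+\frac{\chi(x_{k+1})-\chi(x_k)}h+h^a\int_0^{t_1}AG_t(\tilde u_0-\zeta_0)\,dt+\tilde O(M\varrho).$$

The first term is *terminal* and is not reduced further. The integral has age $\Theta$ and total mass $\tilde O(M)$. We will have $a\ge1$, so $|\chi|\le CMh$ and one step changes $\chi$ by $\tilde O(Mh^2)$. The telescoping term is again admissible.

**Step 4: termination.** Start from $\langle X,\bar u-Pz\rangle=\langle P^{1/2}X,\tilde u_0-\zeta_0\rangle$, expanded into monomials of age $1$. Every hit in (A) raises the order by at least $1$. Finitely many applications of (A) therefore leave only deterministic monomials with odd $n$. By the centering in Step 1, those produced at the start have order at least $3$.

Now apply (B), followed by repeated (A), to a monomial of order $o$ with $n$ legs. There are four cases.

- A single hit of type $(0,0)$ has order $o-1$ and mean zero. One further $(0,0)$ hit in (A) gives order $o$ with $n-2$ legs. Anything else gives a higher order.
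- A single hit of type $(0,1)$ has order $o$ and mean zero, so its descendants have higher order.
- Any other single hit has higher order.
- Multiple hits have higher order, except for two $(0,0)$ hits, which give order $o$ with $n-2$ legs.

The same count applies to the nonterminal terms of (C), where a $(0,0)$ hit leaves only a centered term. So each round either raises the order, or preserves it and lowers $n$.

The procedure therefore stops after a number of rounds depending only on $\delta$. In particular, all ages are $O(W)$, all noise windows have length $O(\ell)$, and the total mass is $\tilde O(1)$. Terminal terms have $n=1$ and order at least $3$, so $a\ge1$.

**Step 5: collecting terms.** The terminal terms sum to $\langle Y^W,z\rangle$ with $\|Y^W\|\lesssim h$. The centered terms sum to $\mathsf m^W_k$, which we set to zero when $x_k$ is not $W$-flat.

The field $Y^W$ depends on $W$ only through the upper limits of integration in (B). Thus $Y^T-Y^W$ consists of terms of age greater than $W$, and (8) gives $|Y^T-Y^W|\lesssim h/W$. This difference is admissible, so we may take $Y=Y^T$. □

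We next show that flatness persists over suitable windows. Fix $k_0\in[K/2,K]$ and put

$$P_*=P(x_{k_0}),\qquad\varrho_*=\varrho(x_{k_0}),\qquad F(w)=f(x_{k_0}+sP_*^{1/2}w)/s^2 .$$

Let $1/t_0$ be a uniform bound on the Hessians of these functions. Define

$$\Delta(t)=F(0)-\min_w\{F(w)+|w|^2/t\}.$$

This function is continuous and nondecreasing, and $\Delta(t_0)\le C|z_{k_0}|^2$. The *window* starting at $k_0$ is defined as follows.

- If $\Delta(t_0)>\kappa^2$, the window is *steep* and has $\lceil1/h\rceil$ steps. Inequality (2) applies to it.
- Otherwise let $W$ be the largest $t\in[t_0,h/\varrho_*]$ with $\Delta(t)\le\kappa^2$. The window has $\lfloor W/h\rfloor$ steps. It is *long* if $W=h/\varrho_*$ and *short* otherwise.

On $\Omega$ we have $h/\varrho_*\ge ch/\sqrt s\to\infty$, so the range for $t$ is nonempty.

**Lemma 5 (Windows).** *On $\Omega$, every iterate of a long or short window is $W$-flat and has $\varrho\asymp\varrho_*$. A long window increases $f$ by at most $s^2$. A short window decreases $f$ by at least $\kappa^2s^2/2$.*

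*Proof.* Index the window from $0$. Write $w_l$ for the iterates in the new coordinates, and $F_l=F(w_l)$. We prove by induction that

$$|w_l|^2\le100\kappa^2W,\qquad F_l\le F_0+\kappa^2 .\tag{9}$$

Assume (9) up to the current step. The choice of $W$ gives

$$F(w)\ge F_0-\kappa^2-|w|^2/W\quad\text{for all }w.\tag{10}$$

Hence $|F_l-F_0|\le101\kappa^2$ and $\varrho\asymp\varrho_*$.

**Flatness.** At such an iterate $x$, and for $t\le W$, let

$$E=\int_0^t|\zeta_{t'}|^2dt',\qquad\xi=\int_0^t\zeta_{t'}\,dt'.$$

Then $|\xi|^2\le tE$ and $\frac12|r-J\xi|^2=F_l-E$. At the point $x-sP(x)^{1/2}\xi$, the value of $r$ is $r-J\xi+O(s|\xi|^2)$. Since $s|r|t\le Ch$, the value of $F$ there is at most $F_l-(1-Ch)E$.

By (9) and (10), this value is at least $F_l-C\kappa^2-CtE/W$. Taking $t=cW$ gives $E\le C\kappa^2$. Since $|\zeta_t|$ is nonincreasing and $H$ is bounded, (5) follows. This fixes $C_1$.

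**The perturbation is small.** Write $w_{l+1}=w_l-h\nabla F(w_l)+e_l$, where

$$e_l=-hP_*^{-1/2}(\bar u_l-P_*z_l).$$

Let $\mathsf a$ and $\mathsf b$ be the smallest constants such that

$$|w_j-w_i|\le\mathsf a\sqrt t,\qquad\Big|\sum_{i\le l<j}e_l\Big|\le\mathsf b\sqrt t,\qquad t=h(j-i),$$

whenever (9) holds for all $l<j$.

Apply Lemma 4 to the constant coordinate fields, and apply (1) conditionally on $\mathcal F_{k_0}$. After multiplication by $h$, the centered terms and the error in (6) are $\tilde O(\kappa^2\sqrt t)$. Freezing $P$ and $Y$ at $x_{k_0}$ costs $\tilde O(ts\sqrt W)\lesssim h\sqrt t$. The remaining term is a matrix of norm $\tilde O(h)$ applied to

$$h\sum\nabla F(w_l)=w_i-w_j+\sum e_l .$$

Therefore $\mathsf b\lesssim\kappa^2+h(\mathsf a+\mathsf b)$, and so $\mathsf b\lesssim\kappa^2+h\mathsf a$.

**A comparison inequality.** Let $R(i,j)=\sum_{i\le l<j}\langle w_l-w_i,e_l\rangle$. For $i<m<j$,

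$$R(i,j)=R(i,m)+R(m,j)+\Big\langle w_m-w_i,\sum_{m\le l<j}e_l\Big\rangle .$$

Repeated halving gives $|R(i,j)|\le C\mathsf a\mathsf b\,t\log T$. Expand $|w_{l+1}-y|^2$, use (3), and sum over $i\le l<j$. For every $y$,

$$|w_j-y|^2+2h\sum(F_l-F(y))\le|w_i-y|^2+2\mathsf b\sqrt t\,|w_i-y|+C\varrho_*h\sum|w_l-y|^2+\Xi t,\tag{11}$$

where $\Xi=C(\mathsf a\mathsf b\log T+h)$.

Take $y=w_i$ and use $\varrho_*t\le h$. This gives $\mathsf a^2\le C\kappa^2+Ch\mathsf a^2+\Xi$. Hence

$$\mathsf a\le C\kappa,\qquad\mathsf b\lesssim\kappa^2,\qquad\Xi\lesssim\kappa^3.$$

The same choice of $y$ shows that the mean $\bar F_i$ of $F_l$ over $[i,j)$ is at most $F_i+\tilde O(\kappa^3)$. Consequently $\bar F_{i+1}\le\bar F_i+\tilde O(\kappa^3)/(j-i-1)$. Summing over $i$ gives

$$F_{j-1}\le\bar F_0+\tilde O(\kappa^3)\le F_0+\tilde O(\kappa^3).\tag{12}$$

**Closing the induction.** Since $F_j=F_{j-1}+O(h)$, (12) gives the second half of (9) at $j$. Next take $i=0$ and $y=0$ in (11), and use (10):

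$$|w_j|^2\le3\kappa^2W+\frac{2h}W\sum_{l<j}|w_l|^2.$$

Gronwall's inequality gives $|w_j|^2\le3e^2\kappa^2W$. This proves (9), and with it the claim for long windows.

In a short window $\Delta(W)=\kappa^2$, so some $y$ has $F(y)+|y|^2/W=F_0-\kappa^2$. Apply (11) to the whole window, where $t=W(1-O(h))$. Using $2\mathsf b\sqrt t|y|\le|y|^2/2+2\mathsf b^2t$, we obtain $\bar F_0\le F_0-\kappa^2+\tilde O(\kappa^3)$. The first inequality in (12) completes the proof. □

### A.2 Proof of the Main Theorem

Write $\operatorname{av}[A]$ for the average of $\mathbb E[\mathbf 1_\Omega A_k]$ over $K/2\le k<K$, and let $\bar\varepsilon=\operatorname{av}[f]$. The iterates are polynomially bounded, so Assumption 1 gives $\varepsilon(T)\le\bar\varepsilon+1/T$.

**Counting windows.** Divide $[K/2,K)$ into consecutive windows, truncating the last. A complete long window has at least $c/\varrho_*$ steps. On $\Omega$, the number of such windows is therefore at most $C\sum_k\varrho(x_k)$.

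Each long window raises $f$ by at most $s^2$. Each other complete window lowers $f$ by at least $c\kappa^3s^2(1+|z_{k_0}|)$. Since $0\le f\le Cs$,

$$\sum_{\text{windows}}(1+|z_{k_0}|)\le C\kappa^{-3}\Big(\frac1s+\sum_k\varrho(x_k)\Big).$$

**Averaged linear response.** Let $\|X\|\le1$ and take $Y$ from Lemma 4. In long and short windows, the error in (6) is $\tilde O(1/h)$. In steep windows set $\mathsf m_k=0$. The left side of (6) is then trivially $O((1+|z_{k_0}|)/h)$.

The type and the parameter $W$ of the current window are $\mathcal F_k$-measurable, so the centered terms have mean zero. (Set them to zero once the run leaves $\mathcal X\cap\{f\le Cs\}$.) Restricting to $\Omega$ changes this mean negligibly. Summing over windows and multiplying by $s$ gives

$$s\operatorname{av}\langle X,\bar u\rangle=\operatorname{av}\langle PX+Y,\nabla f\rangle+\tilde O(\mathsf e),\qquad\mathsf e=h^{-2}\Big(\frac1K+s^2+s\sqrt{\bar\varepsilon}\Big).\tag{13}$$

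**Using the potentials.** Let $\mathcal E=\sup_{\|Y\|\le1}|\operatorname{av}\langle Y,\nabla f\rangle|$, which is finite. Telescoping $V(x_k)$ gives

$$s\,|\operatorname{av}\langle\nabla V,\bar u\rangle|\le C\|\nabla V\|\Big(\frac1{hK}+hs^2\Big).$$

Hence (13), applied to a multiple of $\nabla V$, yields

$$|\operatorname{av}\langle P\nabla V,\nabla f\rangle|\lesssim\|\nabla V\|\,(h\mathcal E+\mathsf e).$$

Proposition 1(i) now gives $\mathcal E\lesssim\bar\varepsilon+h\mathcal E+\mathsf e$, so $\mathcal E\lesssim\bar\varepsilon+\mathsf e$. Proposition 1(ii) gives $\bar\varepsilon\lesssim h\mathcal E+\mathsf e$, so $\bar\varepsilon\lesssim\mathsf e$. Solving for $\bar\varepsilon$,

$$\bar\varepsilon\lesssim h^{-2}/K+h^{-4}s^2\le CT^{-1/2+4\delta}.$$

Since $\Lambda^C=T^{o(1)}$, Theorem 1 follows. □

## B Potentials for Analytic Losses

Write $\mathcal L(u)=u\log(1/|u|)$ for scalars or vectors, with $\mathcal L(0)=0$. The model case is $f(x)=x^p$, for which $\mathcal L(x)f'(x)=\mathcal L(f(x))$. We construct a gradient field that satisfies this identity in general, up to $O(f)$.

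### B.1 Geometric Preliminaries

Let $S$ be a compact subanalytic set of dimension $d$ inside a closed ball $Q\subset\mathbb R^n$. Let $P$ be a matrix field on $\mathbb R^n$ as in Proposition 1. We use four classical results.

**(G1) Lipschitz stratification** (Mostowski, 1985; Parusiński, 1994). There is a filtration $\emptyset\ne S^0\subset\dots\subset S^d=S$ by closed subanalytic sets, compatible with any finitely many given subanalytic subsets. Each $S^j\setminus S^{j-1}$ is empty or a smooth $j$-manifold, whose components are the strata. Call a field *stratified* if it is tangent to the strata. If $S^{j-1}\subset E\subset S^j$, every stratified Lipschitz field $Z$ on $E$ has a stratified extension to $S$ of norm at most $C\|Z\|$.

**(G2) Uniformization and finiteness** (Bierstone & Milman, 1988). Given a compact subanalytic $A$ and finitely many linear functions, there are finitely many analytic maps $\varphi:(-2,2)^k\to A$ whose restrictions to $[-1,1]^k$ cover $A$. Each given function pulls back to zero, or to a monomial times a nonvanishing analytic function. Moreover, affine sections of $A$ have a bounded number of components.

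**(G3) Quasiconvex pieces** (Kurdyka, 1992). A bounded subanalytic set is a finite union of pieces, in each of which any $p,p'$ are joined by a path of length at most $C|p-p'|$.

**(G4) Whitney extension** (Glaeser, 1958). Let $m$ be a field on a bounded set $E$ with $\|m\|\le M$ and $|\langle m(p),p'-p\rangle|\le M|p-p'|^2$. Then $m=\nabla V$ on $E$ for some $V$ with $\|\nabla V\|\le CM$.

Put $d_j=\operatorname{dist}(\cdot,S^j)$ and $d_{-1}\equiv2\operatorname{diam}Q$. Let $\mathcal T_p$ be the tangent space of the stratum through $p$. Let $\Pi_p$ be the projection onto $\mathcal T_p$ with kernel $P(p)\mathcal T_p^\perp$, and $\Pi_p^\perp=I-\Pi_p$.

Let $p\in S^j\setminus S^{j-1}$ and $w\in\mathcal T_p$. Extending from $S^{j-1}\cup\{p\}$ by (G1) gives a stratified field with

$$Z(p)=w,\qquad\|Z\|\le C|w|/d_{j-1}(p).\tag{14}$$

It follows that, for all $p'\in S$,

$$|\Pi_{p'}^\perp\Pi_p|+|\Pi_p\Pi_{p'}^\perp|\le C|p-p'|/d_{j-1}(p).\tag{15}$$

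For the first term, use $\Pi^\perp_{p'}w=\Pi^\perp_{p'}(Z(p)-Z(p'))$. For the second, transpose, using $\Pi_p=P(p)\Pi_p^\top P(p)^{-1}$ and the Lipschitz continuity of $P$. If also $p'\in S^j\setminus S^{j-1}$, the bound (15) holds for $\Pi_p-\Pi_{p'}=\Pi_{p'}^\perp\Pi_p-\Pi_{p'}\Pi_p^\perp$ as well.

### B.2 Auxiliary Lemmas

**Lemma 6.** *For any $d+2$ points $p_a\in S$, there are $v_a\in\mathcal T_{p_a}$ with*
$$|v_a-v_b-\mathcal L(p_a-p_b)|\le C|p_a-p_b|\quad\text{for all }a,b.$$

*Proof.* Let $p_a\in S^{j_a}\setminus S^{j_a-1}$. Apply (G2) to $A=\prod S^{j_a}$ and the coordinates of all the differences. Write $(p_a)=\varphi(y)$ and set

$$(v_a)=D\varphi(y)(\mathcal L(y_1),\dots,\mathcal L(y_k)).$$

The product of the strata is open in $A$, so $v_a\in\mathcal T_{p_a}$. The derivative in this direction of a monomial times a unit, say $g$, is $\mathcal L(g)+O(|g|)$. Finally, $|\mathcal L(u_i)-u_i\log(1/|u|)|\le|u|$ for each coordinate of a vector $u$. □

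Let $\Pi_j(x)$ be the projection at a point of $S^j$ nearest to $x$, and set

$$\omega_j(x,r)=\log\frac{d_{j-1}(x)+r}{d_j(x)+r}.$$

**Lemma 7.** *There is $V_0\in C^1(Q)$ such that $X_0=P\nabla V_0$ satisfies, for $r=|x-y|>0$,*

$$X_0(y)-X_0(x)=\sum_{j=0}^d\omega_j(x,r)\,\Pi_j^\perp(x)(y-x)+O(r).\tag{16}$$

*Proof.* We construct one summand for each $j$. Take a Whitney cover of the complement of $S^{j-1}$ by balls $\mathcal B$ of radius $\rho=c_1d_{j-1}(\text{center})$, with $c_1$ small. Let $\chi_{\mathcal B}$ be a subordinate partition of unity with $|D^k\chi_{\mathcal B}|\le C\rho^{-k}$.

**Reduction to one ball.** It suffices to find $V_{\mathcal B}$ on $2\mathcal B$ that produces the $j$-th term of (16) there, with $|V_{\mathcal B}|\le C\rho^2$ and $|\nabla V_{\mathcal B}|\le C\rho$. Indeed, $\sum\chi_{\mathcal B}V_{\mathcal B}$ then extends by zero to a $C^1$ function with gradient $O(d_{j-1})$. If $r\ge c\,d_{j-1}(x)$, both sides of the required identity are $O(r)$. Otherwise the derivatives of the cutoffs contribute $O(r)$.

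If $S^j$ misses $4\mathcal B$, then $\omega_j=O(1)$ on $2\mathcal B$, and we take $V_{\mathcal B}=0$. So fix $p\in S^j\cap4\mathcal B$.

**Sheets.** By (15), the tangent planes of $S^j$ within $1000\rho$ of $p$ are $Cc_1$-close to $\mathcal T_p$, and they vary with Lipschitz constant $C/\rho$. By path lifting, each point of $S^j$ within $20\rho$ of $p$ lies on a graph $\Gamma_i\subset S^j$ over the disc of radius $100\rho$ in $\mathcal T_p$.

These graphs have small slope and second derivatives $O(1/\rho)$. Distinct graphs are disjoint, so (G2) bounds their number $N$. On $2\mathcal B$ we have $d_j=\min_i\operatorname{dist}(\cdot,\Gamma_i)$.

Let $\psi_i(x)$ be the vertical displacement of $x$ from $\Gamma_i$, and let $M_i=(D\psi_iPD\psi_i^\top)^{-1}$. Introduce a variable $r\in(0,4\rho]$ and put $\delta_i=|\psi_i|+r$. Average the values of $M_i$ with a Whitney partition of unity for the complement of $\Gamma_i\times\{0\}$. This gives a smooth, uniformly positive definite $\tilde M_i(x,r)$ with

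$$|\tilde M_i-M_i|\le C\delta_i/\rho,\qquad|D\tilde M_i|\le C/\rho,\qquad|D^2\tilde M_i|\le C/(\rho\delta_i).$$

Set $a_i=r^2+\langle\psi_i,\tilde M_i\psi_i\rangle\asymp\delta_i^2$. On $\Gamma_i$ we have $PD\psi_i^\top M_iD\psi_i=\Pi^\perp$. Using (15), we obtain $|Da_i|\le C\sqrt{a_i}$, $|D^2a_i|\le C$, and

$$P\nabla_x^2a_i=2\Pi_j^\perp(x)+O(\delta_i/\rho),\qquad\partial_r\nabla_xa_i=O(\delta_i/\rho).$$

**Combining the sheets.** Let $b_0=\rho^2$ and $1/b_i=1/b_{i-1}+1/a_i$. By induction, $|Db_i|\le C\sqrt{b_i}$ and $|D^2b_i|\le C$. Put

$$g(a,b)=a\log(1+b/a),\qquad\Phi=\tfrac14\sum_{i=1}^Ng(a_i,b_{i-1}).$$

We have $0\le g\le b$ and $g_a=\log(1+b/a)+O(1)$. The quantities $|g_b|$, $a|g_{aa}|$, $\sqrt{ab}\,|g_{ab}|$ and $b|g_{bb}|$ are at most $1$. Hence $|\Phi|\le C\rho^2$, $|D\Phi|\le C\rho$, and

$$D^2\Phi=\tfrac14\sum_i\log(b_{i-1}/b_i)\,D^2a_i+O(1).$$

Each product $\log(b_{i-1}/b_i)\,\delta_i/\rho$ is bounded. The logarithms sum to $\log(\rho^2/b_N)$, and $b_N\asymp(d_j+r)^2$. Therefore

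$$P\nabla_x^2\Phi=\omega_j(x,r)\Pi_j^\perp(x)+O(1),\qquad\partial_r\nabla_x\Phi=O(1).$$

The second bound shows that $\Phi(\cdot,r)$ has a $C^1$ limit $V_{\mathcal B}$ as $r\downarrow0$. By (15), the right side of the first identity changes by $O(1)$ when $x$ moves a distance at most $r$. Freezing $P$ over that distance also costs $O(1)$. Integrating along

$$(x,0)\to(x,r)\to(y,r)\to(y,0)$$

proves the required identity. □

**Lemma 8.** *Let $\theta\in\{0,1\}$ and let $Y$ be a field on $Q$ with $\|Y\|\le1$. There is $V$ with $\|\nabla V\|\le C$ such that $\theta X_0+Y-P\nabla V$ is stratified on $S$.*

*Proof.* Consider any field $X$ with $\|X-\theta X_0\|\le C$.

**Slopes.** For $p\in S$ and $r=|x-p|$, put

$$e(p,x)=X(x)-X(p)-\theta\mathcal L(x-p).$$

Since $\sum_j\omega_j(p,r)=\log(1/r)+O(1)$, (16) gives

$$e(p,x)=-\theta A(x-p)+O(r),\qquad A=\sum_j\omega_j(p,r)\Pi_j(p).$$

Terms with $d_j(p)\ge d_{j-1}(p)/2$ are bounded. For the others, (15) and the boundedness of $t\log(1/t)$ on $(0,1]$ apply. Hence $|\Pi_p^\perp A|+|A\Pi_p^\perp|\le C$. Thus

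$$|\Pi_p^\perp e(p,x)|\le Cr,\qquad\text{and}\qquad|e(p,x)|\le Cr\ \text{ if }\ |\Pi_p(x-p)|\le Cr^2 .\tag{17}$$

**The normal component is Lipschitz.** Suppose $X$ is stratified on $S^{j-1}$. We claim that $\Pi^\perp X$ is Lipschitz on $S^j$. For $j=0$ this is trivial, since $S^0$ is finite.

Let $p,p'\in S^j\setminus S^{j-1}$. For $l<j$, let $p_l\in S^l$ be nearest to $p$ in the norm defined by $P(p)^{-1}$. Then $|p-p_l|\le Cd_l(p)$ and $|\Pi_{p_l}(p-p_l)|\le C|p-p_l|^2$.

Take vectors $v,v',v_l$ for these points from Lemma 6. Set $\xi=X(p)-\theta v$ and $\xi_l=X(p_l)-\theta v_l\in\mathcal T_{p_l}$. By (17), $|\xi-\xi_l|\le Cd_l(p)$.

We show by induction on $l<j$ that some stratified $Z$ with $\|Z\|\le C$ satisfies $|\xi-Z(p)|\le Cd_l(p)$.

- For $l=0$ take $Z=0$, since $\xi_0=0$.
- If $|p-p_l|\ge d_{l-1}(p)/2$, keep the previous $Z$.
- Otherwise $d_{l-1}(p_l)\ge d_{l-1}(p)/2$, while $|\xi_l-Z(p_l)|\le Cd_{l-1}(p)$. Add a field from (14) so that $Z(p_l)=\xi_l$.

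Thus $X(p)=\theta v+Z(p)+w$ with $|w|\le Cd_{j-1}(p)$. In particular, $\Pi_p^\perp X(p)=\Pi_p^\perp w=O(d_{j-1}(p))$, which settles pairs with one point in $S^{j-1}$. By Lemma 6 and the first bound in (17) at $p'$,

$$\Pi_{p'}^\perp X(p')=\Pi_{p'}^\perp\big(X(p')-\theta v'-Z(p')\big)=\Pi_{p'}^\perp w+O(|p-p'|).$$

Finally, $|(\Pi_p-\Pi_{p'})w|\le C|p-p'|$ by (15). This proves the claim.

**Correction.** Split each $S^j\setminus S^{j-1}$ into pieces by (G3), and treat the pieces one at a time in order of increasing $j$. Let $\Gamma$ be the current piece and $E$ the union of the earlier ones, on which $X$ is stratified.

The field $m=P^{-1}\Pi^\perp X$ is Lipschitz on $S^j$, orthogonal to the strata, and zero on $E$. It satisfies (G4) on $E\cup\Gamma$. This is immediate if one of the two points lies in $E$. If both lie in $\Gamma$, join them by a short path $\pi$ in $\Gamma$:

$$\langle m(p),p'-p\rangle=\int\langle m(p)-m(\pi),\dot\pi\rangle=O(|p-p'|^2).$$

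Subtracting $P\nabla V$, with $V$ from (G4), makes $X$ stratified on $E\cup\Gamma$. Starting from $\theta X_0+Y$, finitely many such corrections prove the lemma. □

### B.3 Proof of Proposition 1

Take $f^\star=0$, and let $Q'$ be a ball slightly larger than the given one. In $\mathbb R^{d+1}$, use the matrix field $\operatorname{diag}(P(x),1)$ and the set

$$S=\operatorname{graph}(f|_{Q'})\cup(Q'\times\{0\}),$$

stratified compatibly with both parts. Let $p_0=(x,0)$, $p_1=(x,f(x))$ and $\mathsf n=(\nabla f(x),-1)$. A stratified field $X$ is horizontal at $p_0$ and orthogonal to $\mathsf n$ at $p_1$. Hence

$$\langle X(p_0),\nabla f(x)\rangle=-\langle X(p_1)-X(p_0),\mathsf n\rangle.\tag{18}$$

For (i), normalize $Y$, extend it to a horizontal Lipschitz field, and apply Lemma 8 with $\theta=0$. The resulting $X$ is Lipschitz, so (18) is $O(f)$. Restrict $V$ to the hyperplane.

For (ii), apply Lemma 8 with $\theta=1$ and $Y=0$. Since $\Pi_{p_0}(p_1-p_0)=0$, (17) gives

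$$X(p_1)-X(p_0)=\mathcal L(p_1-p_0)+O(f).$$

Let $V_1$ be the restriction of $V_0-V$ to the hyperplane. By (18) and the $\mu$-KŁ condition, for a large constant $M$,

$$\langle P\nabla(V_1+Mf),\nabla f\rangle\ge f\log(1/f)-Cf+cM\mu^2f^2\ge f\quad\text{on }\mathcal X .$$

By (16), $\nabla V_1$ has modulus of continuity $Cr\log(1/r)$ for small $r$. Mollifying $V_1+Mf$ at scale $T^{-2}$ changes its gradient by $O(T^{-2}\log T)$ and gives a Hessian of size $O(\log T)$. □

## C Lower Bounds for AdamW

We keep the notation $s,\ell,\Lambda,U,\lesssim$. Lemma 1(a) holds for the whole run, because its proof uses only bounded noise with positive variance, $B\ge T^\delta$, and polynomially bounded gradients. Put

$$\varepsilon=\varepsilon(T),\qquad a=\frac{s}{\eta K}\asymp\frac{\sqrt B}{\eta T},\qquad\rho=T^{-2/p}.$$

We may assume $\varepsilon\le T^{-\delta}$.

**Step 1: oscillation.** Consider the second coordinate. If $|u_{k-1}|,|u_k|\le c_2$, then

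$$\alpha|g_k|\le|m_k|+|m_{k-1}|\le Cc_2\sqrt{v_k}.$$

For small $c_2$, this gives $g_k^2\le v_k/2$, and so $v_k\le\frac{1-\beta}{1-\beta/2}v_{k-1}$.

With overwhelming probability $s^2/\Lambda\le v_k\le T^C$, so this decay cannot last $\ell$ steps. Thus any $\ell+1$ consecutive steps in the second half of the run include one with $|u_k|>c_2$. Since $\eta u_k=(1-\eta\lambda)x_k-x_{k+1}$,

$$\eta^2\lesssim\varepsilon.\tag{19}$$

**Step 2: the mean update under pure noise.** From now on, consider the first coordinate. Let $\xi_k=y_k-z_k$ be the normalized noise and $U_k=U(\xi_k,\dots,\xi_{k-\ell+1})$. With overwhelming probability,

$$|u_k-U_k|\lesssim\sum_{j<\ell}|z_{k-j}|+T^{-10}.\tag{20}$$

The noise of one token has variance $2$ and third moment $-2$. Replace the $\ell B$ summands entering $U_k$ by Gaussians of equal variance, one at a time. Each replacement accounts for $-\frac13s^3\,\mathbb E\partial_j^3U+\tilde O(s^4)$. By the same replacement argument, this derivative may be evaluated at Gaussian inputs with error $\tilde O(s)$. Hence, for a standard normal vector $n=(n_j)$,

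$$\mathbb EU_k=-\frac s3\sum_{j<\ell}\mathbb E\,\partial_j^3U(\sqrt2\,n)+\tilde O(s^2).$$

Gaussian integration by parts and symmetry give

$$\mathbb E\,\partial_j^3U(\sqrt2\,n)=\frac{\alpha_j}2\,\mathbb E\frac{n_j^2(n_j^2-3)}{\vartheta(2\sum_i\beta_in_i^2)^{1/2}} .$$

The numerator has mean zero, and the reciprocal of the denominator is nonincreasing in $n_j^2$. Subtracting the value of that reciprocal at $n_j^2=3$ shows that each term is nonpositive. The term $j=0$ converges to a strictly negative limit as $T\to\infty$. Therefore

$$\mathbb EU_k\ge cs.\tag{21}$$

**Step 3: bias and weight decay.** Choose $k_1\in[K/2+\ell,0.6K]$ and $k_2\in[0.9K,K)$ at which the expected loss is $O(\varepsilon)$. Telescoping gives

$$\eta\sum_{k_1\le k<k_2}\mathbb E[u_k+\lambda x_k]\le C.$$

By Hölder's inequality, the average of $\mathbb Ex_k$ over this range is at least $1/2$. The average of $\mathbb E|z_{k-j}|$ is at most $C\varepsilon^{1-1/p}/s$ for each $j<\ell$. Combining these bounds with (20) and (21), and multiplying by $s$, gives

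$$s^2+\lambda s\lesssim\varepsilon^{1-1/p}+a.\tag{22}$$

**Step 4: slow progress.** Suppose first that $\eta\sqrt K\le\rho^2$. Define $r$ by $r^{p-2}=\rho\min\{a,1\}$. Since $a\ge1/T$, we have $\rho\le r=o(1)$.

To reach $1-r/2$, the iterate must cross the interval $[1-r,1-r/2]$. Each step has size $O(\eta)$. So $|z|\le Cr^{p-1}/s$ during the crossing and the preceding $\ell$ steps.

Weight decay points away from the minimizer, as does the mean of $-U_k$. By (1) and (20), with overwhelming probability the advance during any such crossing is at most

$$\tilde O\big(\eta\sqrt K+\eta Kr^{p-1}/s\big)=\tilde O(\rho^2+\rho r)=o(r).$$

Thus no crossing occurs, and $\varepsilon\ge cr^p\ge c\rho^3\min\{a,1\}$. Since $\varepsilon\le T^{-\delta}=o(\rho^3)$, this gives $a\le C\rho^{-3}\varepsilon$.

If instead $\eta\sqrt K>\rho^2$, then

$$a\le\rho^{-4}\eta s\le\rho s^2+\rho^{-9}\eta^2.$$

By (19), in both cases

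$$a\lesssim\rho s^2+\rho^{-9}\varepsilon.\tag{23}$$

**Conclusion.** Insert (23) into (22) and absorb the term $\rho s^2$. Together with (19) and (23), this yields

$$a+s^2+\eta^2+\lambda s\lesssim\rho^{-9}\varepsilon^{1-1/p}.$$

Since $s^2\ge1/T$ and $p>40$, it follows that $\varepsilon\ge T^{-2}$, and so $\varepsilon^{-1/p}\le\rho^{-1}$. The left side is therefore at most $T^{20/p+o(1)}\varepsilon$. As $p>20/\delta$, Theorem 2 follows. □
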